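# Beyond the Odd Cycle: The Largest Exact Relaxation of the Motzkin–Straus Formulation for the Maximum $s$-Plex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cubic Motzkin–Straus formulation of the maximum $s$-plex problem, the missing-edge variables range over the fractional $b$-matching polytope. We ask how far this polytope can be enlarged. We prove that the formulation stays exact when only the star inequalities are imposed, that no larger monotone relaxation is exact, and that every stationary point is a scaled mixture of $s$-plexes. We also characterize all global maximizers, including the spurious ones. Consequences include a quadratic Motzkin–Straus inequality for $s$-plexes, a spectral strengthening of Kogan's Turán-type bound, and the equality case of that bound for every $s\ge3$. Finally, we find the exact amount of regularization needed to break odd cycles, and we give a polynomial-time rounding method.

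## 1. Introduction

Motzkin and Straus [13] expressed the clique number of a graph as the value of a quadratic program over the standard simplex. Their theorem has two uses. Solving the program produces cliques, and evaluating it at a well-chosen point produces lower bounds, such as those of Turán and Wilf [17]. The Motzkin–Straus (MS) program may have spurious maximizers, whose supports are not cliques. These were described by Pelillo and Jagota [14] and can be removed by regularization [3, 8].

The $s$-plex model of Seidman and Foster [15] relaxes the notion of a clique by allowing each selected vertex up to $s-1$ selected non-neighbors. Stozhkov, Buchanan, Butenko and Boginski [16] extended the MS theorem to the maximum $s$-plex problem (M$s$PP). They attach a variable $y_{ij}\in[0,1]$ to each missing edge and require the variables at each vertex to sum to at most $s-1$. These constraints define a fractional $b$-matching polytope. Its extreme points are half-integral, with the fractional entries lying on disjoint odd cycles, and the exactness proof in [16] rests on this fact. Bellesso, Bomze and Rinaldi [1] recently used the same structure to eliminate spurious local maximizers, by means of a penalty on $y$ strong enough to break every odd cycle. An earlier regularization for $s$-defective cliques [5] similarly relies on the integrality of the underlying polytope.

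This raises a question that does not seem to have been considered: *what is the largest set of missing-edge vectors over which the cubic formulation is exact?* The weakest natural relaxation only requires that any $s$ missing edges with a common endpoint have total value at most $s-1$. We call the resulting set the *star polytope*. It contains the constant vector with entries $1-1/s$, so it allows almost all of every missing edge to be added at once. We show that the formulation is nevertheless exact over it.

Our contributions are the following.

- We prove exactness over the star polytope (Theorem 3.3), also with vertex weights (Corollary 3.6). This polytope is the largest exact relaxation that is compatible with adding edges to the graph (Theorem 3.4).

- We characterize the global maximizers (Theorem 3.3). Each is a mixture of maximum $s$-plexes on which $y$ equals one, and any two of these $s$-plexes differ by exchanges along single edges and $4$-cycles.

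- We derive a quadratic MS inequality and a Wilf-type bound for $s$-plexes (section 4). The latter improves Kogan's average-degree bound [11] on every irregular graph with at least $s$ vertices. We also show that for $s\ge3$ only complete graphs attain Kogan's bound; the equality cases were determined in [11] for $s=2,3$.

- We give a necessary and sufficient condition for the regularization of [1], with a two-norm vertex term, to exclude odd cycles (Theorem 5.3). This answers a question of [1] on weaker conditions. For global maximizers no penalty on $y$ is needed (Theorem 5.2).

- We round any feasible point to an $s$-plex in polynomial time, with an arbitrarily small additive loss (section 6).

The main proof uses no information about extreme points. It writes a stationary point as the mean of a random vertex set of least expected cost. Its first exchange step is a fractional form of Lovász's partition argument [12], which Caro and Hansberg [6] combined with vertex deletion to obtain the precursor of Kogan's bound. Prescribing a separate marginal for each vertex is the viewpoint of fractional coloring with local demands [10]. A second, cyclic exchange then yields the equality case.

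Section 2 fixes the notation and defines the star polytope. Section 3 proves the main results, and section 4 derives the bounds. Regularization is treated in section 5 and rounding in section 6. Section 7 lists open questions.

## 2. Notation and preliminaries

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,n\}$ with adjacency matrix $A_G$ and complement $\bar G=(V,\bar E)$. The elements of $\bar E$ are the *missing edges*, and $\bar E(S)$ is the set of those with both endpoints in $S$. We write $e$ for the all-ones vector, $e_i$ for a unit vector, $\mathbb I$ for the identity matrix and $\Delta_n$ for the standard simplex. The incidence vector of $S\subseteq V$ is $\chi_S$, and $x(S):=\chi_S/|S|$ for $S\neq\emptyset$.

**Definition 2.1.** Let $s$ be a positive integer. An *$s$-star* is a set of $s$ missing edges with a common endpoint. A set $S\subseteq V$ is an *$s$-plex* if $\bar E(S)$ contains no $s$-star. The largest size of an $s$-plex is denoted by $\omega_s(G)$.

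Thus $\omega_1(G)$ is the clique number, and $\omega_s(G)$ is the $(s-1)$-independence number of $\bar G$ in the terminology of [6, 11]. As in [1, 16], let

$$P'_s(G)=\Big\{y\in[0,1]^{\bar E}\ \Big|\ \sum_{j:\{i,j\}\in\bar E}y_{ij}\le s-1\ \text{ for all } i\in V\Big\},$$

and let $P_s(G)$ be the set of its binary points. The symmetric matrix $A_{\bar G}(y)$ has entry $y_{ij}$ at each missing edge and zeros elsewhere. The cubic objective is

$$f_G(x,y)=x^\top\big(A_G+A_{\bar G}(y)\big)x .$$

**Theorem 2.2** ([16, Theorem 2]). *The maximum of $f_G$ over $\Delta_n\times P'_s(G)$ equals $1-1/\omega_s(G)$.*

We do not use this theorem, which will follow from Theorem 3.3. The next classical fact is needed only for Theorem 5.3.

**Lemma 2.3** ([9]; see [1, section 2]). *Every extreme point of $P'_s(G)$ has entries in $\{0,\frac12,1\}$, and the missing edges of value $\frac12$ form vertex-disjoint odd cycles.*

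**Definition 2.4.** The *star polytope* of $G$ is

$$Q_s(G)=\Big\{y\in[0,1]^{\bar E}\ \Big|\ \sum_{\{i,j\}\in T}y_{ij}\le s-1\ \text{ for every $s$-star } T\Big\}.$$

We have $P'_s(G)\subseteq Q_s(G)$, and the two polytopes have the same binary points. Membership in $Q_s(G)$ is tested by adding the $s$ largest values at each vertex. The vector

$$y^\circ:=(1-1/s)\,e$$

always lies in $Q_s(G)$. For $s\geq 2$, it lies in $P'_s(G)$ only if $\bar G$ has maximum degree at most $s$.

It is convenient to pass to a minimization problem. Put $M_y:=ee^\top-A_G-A_{\bar G}(y)$. Its entries are $1$ on the diagonal, $0$ on edges and $1-y_{ij}$ on missing edges, and

$$1-f_G(x,y)=x^\top M_y\,x\qquad\text{for all }x\in\Delta_n. \tag{2.1}$$

**Definition 2.5.** A matrix $M=[m_{ij}]$ is *normalized* if it is symmetric and nonnegative with unit diagonal. The *load* of a vertex $i$ in a set $S$ and the *cost* of $S$ are

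$$\ell_i(S)=\sum_{j\in S\setminus\{i\}}m_{ij},\qquad c(S)=\sum_{\{i,j\}\in\binom S2}m_{ij}.$$

The set $S$ is *light* if $\ell_i(S)<1$ for all $i\in S$. A set $C\subseteq U$ is *tight on $U$* if $(M\chi_C)_i=1$ for all $i\in U$.

Light sets index the strictly diagonally dominant principal submatrices of $M$. A tight set indexes an identity submatrix, so it is light. We will repeatedly use the identities

$$(M\chi_S)_i=(\chi_S)_i+\ell_i(S),\qquad c(S\cup\{i\})-c(S\setminus\{i\})=\ell_i(S). \tag{2.2}$$

**Lemma 2.6.** *If $y\in Q_s(G)$, then every light set of $M_y$ is an $s$-plex.*

*Proof.* If $\bar E(S)$ contains an $s$-star $T$ with common endpoint $i$, then $\ell_i(S)\ge\sum_{\{i,j\}\in T}(1-y_{ij})\ge1$. ∎

As an example, let $s=2$, $V=\{1,2,3,4\}$ and $E=\{\{1,2\},\{3,4\}\}$. Then $\bar G$ is a $4$-cycle and $\omega_2(G)=2$. The pair $(e/4,y^\circ)$ has value $\frac12$, so it is a global maximizer over $\Delta_4\times P_2'(G)$, although its support is not a $2$-plex. Its $x$-component is the midpoint of $x(\{1,2\})$ and $x(\{3,4\})$, and both sets are tight on $V$. We will see that every spurious global maximizer is a mixture of this kind.

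## 3. General relaxed formulation

We first prove an MS theorem for arbitrary normalized matrices and then apply it to $M_y$.

Let $z\in[0,1]^n$ have support $U$. A *representation* of $z$ is a probability distribution $\mu$ on the subsets of $U$ such that $\sum_S\mu_S\chi_S=z$. The representations form a nonempty polytope, so one of them minimizes the expected cost $\sum_S\mu_S\,c(S)$. We call a set $S$ *active* if $\mu_S>0$.

**Lemma 3.1.** *Let $M$ be normalized, and let $z\ge0$ satisfy $(Mz)_i\le1$ for all $i\in U:=\operatorname{supp}(z)$. Then $z\in[0,1]^n$, and every representation $\mu$ of least expected cost has the following properties.*

1. *Every active set is light.*
2. *If no active set can be extended to a light set by adding a vertex of $U$, then every active set is tight on $U$.*

*Proof.* For $i\in U$ we have $z_i\le(Mz)_i\le1$. Call $i\in U$ *slack* if $(M\chi_S)_i<1$ for some active set $S$, and fix one such set $S_i$. By (2.2),

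$$i\notin S_i\quad\text{and}\quad\ell_i(S_i)<1.$$

The $\mu$-average of $(M\chi_S)_i$ is $(Mz)_i\le1$. Hence, for $i\in U$,

$$(M\chi_S)_i>1\ \text{ for some active }S\quad\Longrightarrow\quad i\text{ is slack}. \tag{3.1}$$

(1) Suppose that $S$ is active, $i\in S$ and $\ell_i(S)\ge1$. Then $i$ is slack by (3.1). Move a small mass $\varepsilon>0$ from $S$ to $S\setminus\{i\}$, and the same mass from $S_i$ to $S_i\cup\{i\}$. The result still represents $z$. Its expected cost has changed by $\varepsilon(\ell_i(S_i)-\ell_i(S))<0$, a contradiction.

(2) Suppose that slack vertices exist, and let $i$ be one. By hypothesis $S_i\cup\{i\}$ is not light, so it contains a vertex $j=\pi(i)$ with

$$\ell_j(S_i\cup\{i\})\ge1 .$$

Since $\ell_i(S_i)<1$, we have $j\ne i$. Thus $j\in S_i$ and $m_{ij}\le\ell_i(S_i)<1$. It follows that $\ell_j(S_i)\ge1-m_{ij}>0$, so $(M\chi_{S_i})_j>1$. By (3.1), $j$ is slack.

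The map $\pi$ therefore sends the finite set of slack vertices into itself, and so it permutes some nonempty subset $Z$. For each $i\in Z$, move mass $\varepsilon$ from $S_i$ to $(S_i\cup\{i\})\setminus\{\pi(i)\}$. This is possible for small $\varepsilon$, even if some of the sets $S_i$ coincide. The represented vector changes by $\varepsilon\sum_{i\in Z}(e_i-e_{\pi(i)})=0$. The expected cost changes by

$$\varepsilon\sum_{i\in Z}\Big(\ell_i(S_i)-\ell_{\pi(i)}(S_i\cup\{i\})\Big)<0,$$

a contradiction.

Hence no vertex is slack, which means that $(M\chi_S)_i\ge1$ for all active $S$ and all $i\in U$. By (3.1), equality holds throughout. ∎

**Theorem 3.2.** *Let $M$ be normalized, and let $k$ be the largest size of a light set. Then*

$$x^\top Mx\ge 1/k\qquad\text{for all }x\in\Delta_n. \tag{3.2}$$

*Equality holds if and only if $x$ is a convex combination of vectors $x(C)$, where $|C|=k$ and $C$ is tight on $\operatorname{supp}(x)$. For any two such sets $C,C'$, the pairs $\{i,j\}\in\binom{C\cup C'}{2}$ with $m_{ij}>0$ form vertex-disjoint single edges and $4$-cycles.*

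*Proof.* Let $x$ minimize the quadratic form over $\Delta_n$, with value $q>0$. The first-order conditions give $(Mx)_i=q$ on $\operatorname{supp}(x)$. Lemma 3.1(1), applied to $z=x/q$, yields

$$1/q=e^\top z=\sum_S\mu_S|S|\le k .$$

This proves (3.2).

If $x^\top Mx=1/k$, then $x$ is a minimizer and every active set has size $k$. Lemma 3.1(2) then shows that every active set is tight on $\operatorname{supp}(x)$, and $x=\sum_S\mu_S\,x(S)$. Conversely, a convex combination of the stated form has $(Mx)_i=1/k$ on its support, so $x^\top Mx=1/k$.

For the last assertion, let $\Gamma$ be the graph on $C\cup C'$ formed by the pairs of positive weight $m_{ij}$. By tightness, all its edges join $X=C\setminus C'$ to $X'=C'\setminus C$, and the weights at each vertex of $X\cup X'$ sum to $1$. Fix $i\in X'$. If $i$ has only one neighbor, the corresponding edge has weight $1$ and is a component of $\Gamma$.

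Otherwise, let $a,b$ be any two neighbors of $i$. The set $(C'\setminus\{i\})\cup\{a,b\}$ has $k+1$ elements, so it is not light. The loads of $a$ and $b$ in it are $1-m_{ai}<1$ and $1-m_{bi}<1$. Hence some $i'\in X'\setminus\{i\}$ satisfies

$$m_{i'a}+m_{i'b}=1 .$$

Neither term equals $1$, because $a$ and $b$ are also adjacent to $i$. So the neighbors of $i'$ are exactly $a$ and $b$.

Suppose that $i$ had three distinct neighbors. Their three pairs would give three distinct vertices $i'$, which together send weight $3$ to these neighbors. No weight would be left for their edges to $i$. Thus $a$ and $b$ are the only neighbors of $i$. The vertices $i$ and $i'$ then account for all the weight at $a$ and $b$, so the component of $i$ is the $4$-cycle $i,a,i',b$. ∎

For a $0/1$ matrix, (3.2) is the MS inequality, and the equality case is that of [14]. We now return to $s$-plexes. Here a set $C$ is tight on $U$ for $M_y$ precisely when

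$$y_{ij}=1\ \text{ on }\bar E(C),\qquad \sum_{j\in C:\ \{i,j\}\in\bar E}(1-y_{ij})=1\ \text{ for all }i\in U\setminus C. \tag{3.3}$$

**Theorem 3.3.** *For every graph $G$ and every positive integer $s$,*

$$1-\frac1{\omega_s(G)}=\max_{(x,y)\in\Delta_n\times Q_s(G)}f_G(x,y). \tag{3.4}$$

*Moreover, the following statements hold for every feasible pair $(x,y)$.*

1. *If $(x,y)$ is a first-order stationary point, then $x/(1-f_G(x,y))$ is a convex combination of incidence vectors of $s$-plexes contained in $\operatorname{supp}(x)$.*
2. *The pair is a global maximizer if and only if $x$ is a convex combination of vectors $x(C)$, where each $C\subseteq\operatorname{supp}(x)$ is a maximum $s$-plex satisfying (3.3) with $U=\operatorname{supp}(x)$.*
3. *For any two sets $C,C'$ as in (2), the missing edges in $\bar E(C\cup C')$ with $y_{ij}<1$ form vertex-disjoint single edges and $4$-cycles.*

*Proof.* Fix $y\in Q_s(G)$, and let $k$ be the largest size of a light set of $M_y$. By (2.1), Theorem 3.2 and Lemma 2.6,

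$$1-f_G(x,y)\ \ge\ \frac1k\ \ge\ \frac1{\omega_s(G)}. \tag{3.5}$$

The bound is attained when $x=x(C)$ for a maximum $s$-plex $C$ and $y\in P_s(G)$ is the incidence vector of $\bar E(C)$. This proves (3.4).

At a stationary point, $(M_yx)_i=x^\top M_yx$ on $\operatorname{supp}(x)$. Hence (1) follows from Lemmas 3.1(1) and 2.6.

At a global maximizer both inequalities in (3.5) are equalities. Thus $k=\omega_s(G)$, and Theorem 3.2 gives the necessity in (2) as well as (3). Conversely, a combination as in (2) has $(M_yx)_i=1/\omega_s(G)$ on its support, so it is optimal. ∎

In particular, a vector $y\in Q_s(G)$ belongs to an optimal pair only if it equals one on all missing edges of some maximum $s$-plex.

We next show that $Q_s(G)$ cannot be enlarged. A *relaxation* $R$ assigns to each graph a compact set with $P_s(G)\subseteq R(G)\subseteq[0,1]^{\bar E}$. It is *exact* if, for every $G$, identity (3.4) holds with $R(G)$ in place of $Q_s(G)$. It is *monotone* if, whenever $G'$ is obtained from $G$ by adding edges, the restriction of each $y\in R(G)$ to the missing edges of $G'$ lies in $R(G')$. The relaxations $\operatorname{conv}P_s$, $P'_s$ and $Q_s$ are all monotone.

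**Theorem 3.4.** *A monotone relaxation $R$ is exact if and only if $R(G)\subseteq Q_s(G)$ for every graph $G$.*

*Proof.* Sufficiency follows from Theorem 3.3, since the maximum there is attained with $y\in P_s(G)$.

For necessity, suppose that $y\in R(G)$ violates the inequality of an $s$-star $T$ with common endpoint $v$. Then

$$t:=\sum_{\{v,j\}\in T}(1-y_{vj})<1 .$$

Let $G'$ be the graph on $V$ whose set of missing edges is $T$, and let $y'\in R(G')$ be the restriction of $y$. We have $\omega_s(G')=n-1$. The vector $z=e-te_v$ satisfies $e^\top z=n-t$ and

$$z^\top M_{y'}z=n-1+(1-t)^2+2t(1-t)=n-t^2 .$$

Since $(n-t)^2-(n-1)(n-t^2)=n(1-t)^2>0$, the point $x=z/(n-t)$ has $f_{G'}(x,y')>1-1/(n-1)$. So $R$ is not exact. ∎

**Remark 3.5.** Monotonicity cannot be omitted. For the edgeless graph on three vertices and $s=2$, the vector $y=\frac34e$ lies outside $Q_2(G)$ and still satisfies $\max_xf_G(x,y)=\frac12$.

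The analogue of Theorem 3.3 for $s$-defective cliques, which may miss $s$ edges in total, is false. If one only requires any $s+1$ variables to sum to at most $s$, then $y=\frac s{s+1}e$ is feasible. When $\bar G$ is a perfect matching, the point $x=e/n$ gives $1/(1-f_G)=\frac{s+1}{s+2}\,n$. However, an $s$-defective clique in this graph has at most $n/2+s$ vertices.

Lemma 3.1 also yields a weighted formulation, in the spirit of the one for cliques in [7].

**Corollary 3.6.** *Let $w_1,\dots,w_n>0$, and let $\omega_s(G,w)$ be the largest total weight of an $s$-plex. Then*

$$\frac1{\omega_s(G,w)}=\min_{(x,y)\in\Delta_n\times Q_s(G)}\ \sum_{i\in V}\frac{x_i^2}{w_i}+2\sum_{\{i,j\}\in\bar E}\frac{(1-y_{ij})\,x_ix_j}{\min\{w_i,w_j\}} .$$

*Proof.* For fixed $y$, write the objective as $x^\top Bx$ with $B$ symmetric, and let $x$ minimize it with value $q$. Put $z_j=x_j/(qw_j)$. On $\operatorname{supp}(x)$ we have $(M_yz)_i\le(Bx)_i/q=1$. By Lemmas 3.1(1) and 2.6, $z$ is a convex combination of incidence vectors of $s$-plexes. Hence $1/q=w^\top z\le\omega_s(G,w)$.

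For equality, take a heaviest $s$-plex $C$. Let $x$ be supported on $C$ and proportional to $w$ there, and let $y$ be the incidence vector of $\bar E(C)$. ∎

## 4. Quadratic and spectral bounds

Fixing $y=y^\circ$ turns (3.4) into an MS program with a negative diagonal. Such programs have been studied as a tool for finding cliques [4] and for their stationary points [2]. The next result relates their value to $s$-plexes. Put

$$M^\circ:=M_{y^\circ}=\mathbb I+\tfrac1sA_{\bar G},\qquad \theta_s(G):=\Big(\min_{x\in\Delta_n}x^\top M^\circ x\Big)^{-1}.$$

**Corollary 4.1.** *For every $x\in\Delta_n$,*

$$x^\top A_Gx-(s-1)\|x\|_2^2\ \le\ 1-\frac s{\omega_s(G)} . \tag{4.1}$$

*Equality is attained if and only if $\omega_s(G)=\omega_1(G)$. For $s\ge3$, it holds only at points $x(C)$ with $C$ a clique. Furthermore,*

$$\theta_s(G)\le\omega_s(G)\le(2-1/s)\,\theta_s(G), \tag{4.2}$$

*and both constants are best possible.*

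*Proof.* On $\Delta_n$ we have $s\,x^\top M^\circ x=1-x^\top A_Gx+(s-1)\|x\|_2^2$. So (4.1) and the first inequality in (4.2) follow from (3.4).

If equality holds in (4.1), then $(x,y^\circ)$ is a global maximizer. No entry of $y^\circ$ equals one, so the sets in Theorem 3.3(2) are cliques and $\omega_s(G)=\omega_1(G)$. Conversely, if these numbers agree, any maximum clique gives equality.

Suppose that two distinct sets $C,C'$ occur in the combination. By (3.3), each vertex of $C'\setminus C$ has exactly $s$ non-neighbors in $C$. By Theorem 3.3(3) it has at most two. Hence only one set occurs when $s\ge3$.

Finally, a maximum $s$-plex $C$ satisfies $x(C)^\top M^\circ x(C)\le(1+\frac{s-1}s)/|C|$, which is the second inequality in (4.2). Complete graphs attain the first inequality. The edgeless graph on $s$ vertices attains the second, since there the minimum of $x^\top M^\circ x$ is $(2s-1)/s^2$. ∎

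Thus one standard quadratic program in $n$ variables determines $\omega_s(G)$ within a factor smaller than $2$, for every $s$.

Let $\bar d$ be the average degree of $\bar G$. At $x=e/n$, inequality (4.1) reduces to Kogan's bound [11],

$$\omega_s(G)\ge\frac{sn}{\bar d+s}. \tag{4.3}$$

We strengthen it in two ways.

**Corollary 4.2.** *Let $\lambda$ be the largest eigenvalue of $A_G$.*

1. *If $n\ge s$, then $\displaystyle\omega_s(G)\ge\frac{sn}{n-\lambda+s-1}$. This bound is at least (4.3), and it is strictly larger unless $G$ is regular.*
2. *If $s\ge3$, then equality holds in (4.3) if and only if $G$ is complete.*

*Proof.* (1) Let $v\ge0$ be a unit eigenvector for $\lambda$, and apply (4.1) to $x=v/\|v\|_1$. Any $s$ vertices form an $s$-plex, so the right-hand side of (4.1) is nonnegative. Since $\|v\|_1^2\le n$, we obtain

$$\lambda-s+1\le n\big(1-s/\omega_s(G)\big),$$

which rearranges to the claim. The comparison follows from $\lambda\ge n-1-\bar d$, where equality holds only for regular graphs.

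(2) Equality in (4.3) means equality in (4.1) at $x=x(V)$. By Corollary 4.1, $V$ is then a clique. The converse is immediate. ∎

For $s=1$, part (1) is Wilf's bound [17]. For $s\geq2$, the enlargement of the polytope matters. If $y\in P'_s(G)$, the largest eigenvalue of $A_G+A_{\bar G}(y)$ is at most $\lambda+s-1$. When $n-\lambda>s+1$, Wilf's argument applied to Theorem 2.2 therefore gives at most $n/(n-\lambda-s+1)$. The bound in part (1) exceeds this by a factor that tends to $s$ as $n-\lambda$ grows.

## 5. Regularization thresholds

We now consider the regularized objective of [1] with the two-norm vertex term,

$$h_G(x,y)=f_G(x,y)+\frac\alpha2\|x\|_2^2+\Psi(y),\qquad\Psi(y)=\sum_{\{i,j\}\in\bar E}\psi(y_{ij}),\qquad0<\alpha<2 .$$

Put $\tau:=1-\alpha/2$ and $W_y:=M_y-\mathbb I$. For $x\in\Delta_n$,

$$h_G(x,y)=1-\tau\|x\|_2^2-x^\top W_yx+\Psi(y). \tag{5.1}$$

We say that $(x,y)$ *encodes* an $s$-plex $C$ if $x=x(C)$ and $y_{ij}=1$ on $\bar E(C)$. The following observation shows that the vertex term already restricts $y$.

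**Lemma 5.1.** *If $x$ is a local maximizer of $h_G(\cdot,y)$ over $\Delta_n$, then $y_{ij}\ge\alpha/2$ for all $\{i,j\}\in\bar E(\operatorname{supp}(x))$.*

*Proof.* Both directions $\pm(e_i-e_j)$ are feasible. The second derivative along them is $4(\alpha/2-y_{ij})$, and it must be nonpositive. ∎

We first drop the penalty on $y$ altogether.

**Theorem 5.2.** *Let $\psi=0$, and maximize $h_G$ over $\Delta_n\times R$, where $R$ is a polytope with $P_s(G)\subseteq R\subseteq Q_s(G)$.*

1. *For every $\alpha\in(0,2)$, the global maximizers are exactly the feasible pairs that encode a maximum $s$-plex.*
2. *If $\alpha>2-2/s$, every local maximizer encodes an $s$-plex.*
3. *If $\alpha<2-2/s$, the conclusion of (2) fails for some graph with $R=P'_s(G)=Q_s(G)$.*

*Proof.* (1) By (5.1) and Theorem 3.3,

$$h_G(x,y)=1-\tau\,x^\top M_yx-(1-\tau)\,x^\top W_yx\le1-\tau/\omega_s(G).$$

Pairs that encode a maximum $s$-plex attain this value. Conversely, equality forces $x^\top W_yx=0$ and $\|x\|_2^2=1/\omega_s(G)$. The first condition says that $y=1$ on $\bar E(C)$ for $C=\operatorname{supp}(x)$, so $C$ is an $s$-plex. Since $\|x\|_2^2\ge1/|C|\ge1/\omega_s(G)$, the second shows that $C$ is maximum and $x=x(C)$.

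(2) Let $C=\operatorname{supp}(x)$. Lemma 5.1 gives $y_{ij}>1-1/s$ on $\bar E(C)$, so $\bar E(C)$ contains no $s$-star. The incidence vector of $\bar E(C)$ therefore lies in $R$. The function $h_G(x,\cdot)$ is affine, so $y$ maximizes it globally over $R$. This forces $y=1$ on $\bar E(C)$. Then $x$ locally minimizes $\|x\|_2^2$ on the face spanned by $C$, and hence $x=x(C)$.

(3) Let $G$ be edgeless on $n=s+1$ vertices. Then $P'_s(G)=Q_s(G)$, and $V$ is not an $s$-plex. Every feasible $y$ satisfies $W_ye=e+r$ with $r\ge0$, and $r=0$ at $y^\circ$. Writing $x=e/n+d$, we obtain

$$h_G(e/n,y^\circ)-h_G(x,y)=\tfrac1n\,r^\top(e/n+2d)+d^\top(\tau\mathbb I+W_y)d .$$

The matrix $\tau\mathbb I+W_{y^\circ}=(\tau-\frac1s)\mathbb I+\frac1see^\top$ is positive definite because $\tau>1/s$. So both terms are nonnegative near $(e/n,y^\circ)$, and this pair is a local maximizer. ∎

We next return to $P'_s(G)$ and to the penalties of [1]. These are twice continuously differentiable and satisfy

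$$\psi(0)=\psi(1)=0,\qquad\psi''>0\ \text{ on }[0,1]. \tag{5.2}$$

Put $\kappa:=-\psi'(\frac12)$. In [1, section 3], odd cycles are excluded under the further condition $\kappa>\frac12$. The exact condition is as follows.

**Theorem 5.3.** *Let $\alpha\in(0,2)$, and let $\psi$ satisfy (5.2). The following statements are equivalent.*

- *(i) For every $G$ and $s$, every local maximizer of $h_G$ over $\Delta_n\times P'_s(G)$ has a binary $y$-component.*
- *(ii) Either $\kappa\ge\frac29$, or both $\alpha>1$ and $\kappa\ge0$.*

*When they hold, every local maximizer encodes an $s$-plex.*

*Proof.* **(ii) ⟹ (i).** Let $(x,y)$ be a local maximizer. The function $h_G(x,\cdot)$ is strictly convex, so $y$ is an extreme point. Suppose that $y$ is not binary. By Lemma 2.3, it equals $\frac12$ on an odd cycle.

Decreasing $y_{ij}$ on an edge of this cycle is feasible. By strict convexity, doing so increases the objective unless

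$$\partial h_G/\partial y_{ij}=2x_ix_j-\kappa>0 .$$

This inequality therefore holds on every edge of the cycle. Since $\kappa\ge0$, the cycle lies in $\operatorname{supp}(x)$, and Lemma 5.1 gives $\alpha\le1$.

The cycle has at least three edges, and the sums $x_i+x_j$ over them total at most $2$. So some edge has $x_i+x_j\le\frac23$, and $\kappa<2x_ix_j\le\frac29$. Together with $\alpha\leq 1$, this contradicts (ii).

**(i) ⟹ (ii).** We use the following criterion. Suppose that $x^*$ locally maximizes $h_G(\cdot,y^*)$, and that $y^*$ is the unique maximizer of $y\mapsto\nabla_yh_G(x^*,y^*)^\top y$ over $P'_s(G)$. Since this set is a polytope, there is $\eta>0$ with

$$\nabla_yh_G(x^*,y^*)^\top(y-y^*)\le-\eta\|y-y^*\|\qquad\text{for all }y\in P'_s(G).$$

By continuity of the gradient, $h_G(x,y)\le h_G(x,y^*)\le h_G(x^*,y^*)$ for all nearby feasible pairs. Thus $(x^*,y^*)$ is a local maximizer.

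If (ii) fails, one of the two cases below occurs. In both we take $s=2$.

*Case $\alpha\le1$ and $\kappa<\frac29$.* Let $G$ be edgeless on three vertices, with $x^*=e/3$ and $y^*=e/2$. The $y$-gradient is $(\frac29-\kappa)e$. Adding the three degree constraints shows that $y^*$ is the unique maximizer of $e^\top y$. Up to a constant, $h_G(x,y^*)=-\frac{1-\alpha}2\|x\|_2^2$ on $\Delta_3$, and this is maximized at $x^*$.

*Case $\kappa<0$.* Let $G$ be edgeless on four vertices, with $x^*=e_4$. Let $y^*$ equal $\frac12$ on the triangle $\{1,2,3\}$ and $0$ elsewhere. The $y$-gradient equals $-\kappa>0$ on the triangle and $\psi'(0)<0$ elsewhere, so $y^*$ is again the unique maximizer. The $x$-gradient of (5.1) is $(-2,-2,-2,-2\tau)$. Since $\tau<1$, the vertex $e_4$ is a local maximizer in $x$.

In both cases the criterion gives a local maximizer with fractional $y$, so (i) fails.

For the last assertion, let $(x,y)$ be a local maximizer with $y$ binary, and put $C=\operatorname{supp}(x)$. Lemma 5.1 gives $y=1$ on $\bar E(C)$. Hence $C$ is an $s$-plex, and $x=x(C)$ as in the proof of Theorem 5.2(2). ∎

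**Remark 5.4.** The algorithm of [1] uses $\psi(t)=\beta t(t-1)(t+\gamma)$ with $\gamma>1$, for which $\kappa=\beta/4$. The analysis there assumes $\beta>2$. The exact requirement is $\beta\ge\frac89$ if $\alpha\le1$, and only $\beta>0$ if $\alpha>1$. The experiments in [1] use $\alpha=1$ and $\beta=1/(10\,\omega_1(G)^2)$, a choice that admits the spurious triangle above. With the same $\beta$, any $\alpha\in(1,2)$ guarantees that all local maximizers encode $s$-plexes.

## 6. Rounding method for the M$s$PP

The distribution in Lemma 3.1 solves a linear program of exponential size. Algorithm 6.1 replaces it by a short list of sets. Like the algorithms of [6], it first adjusts the vertex set and then computes a Lovász-type partition, but here each vertex carries a multiplicity.

**Algorithm 6.1** (rounding over the star polytope). The input is a rational pair $(x,y)\in\Delta_n\times Q_s(G)$ and a tolerance $\varepsilon\in(0,1)$.

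1. Set $M:=M_y$, $\nu:=1/(1-f_G(x,y))$, $N:=\lceil4n/\varepsilon\rceil$, and $p_i:=\lfloor N\nu x_i\rfloor$ for all $i$.
2. As long as one of the following updates applies to some $i$, perform it:
   - if $(Mp)_i\le N-1$, increase $p_i$ by one;
   - if $(Mp)_i\ge N+1$ and $p_i\ge1$, decrease $p_i$ by one.
3. Choose sets $S_0,\dots,S_N$ such that each vertex $i$ lies in exactly $p_i$ of them.
4. While some $i\in S_t$ has $\ell_i(S_t)\ge1$, move $i$ from $S_t$ to a set $S_u$ that minimizes $(M\chi_{S_u})_i$.
5. Return a largest set $S_t$.

**Proposition 6.2.** *Algorithm 6.1 stops after $O(n^4/\varepsilon^2)$ updates and returns an $s$-plex $C$ with*

$$|C|\ge\frac1{1-f_G(x,y)}-\varepsilon .$$

*Proof.* Since $x^\top Mx\ge\|x\|_2^2\ge1/n$, we have $\nu\le n$. Define

$$\Pi(p):=2Ne^\top p-p^\top Mp .$$

For $p\ge0$, we have $\Pi(p)\le\sum_i(2Np_i-p_i^2)\le nN^2$. Initially $e^\top p\ge N\nu-n$ and $p^\top Mp\le N^2\nu$, so $\Pi(p)\ge N^2\nu-2nN$. Moreover,

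$$\Pi(p\pm e_i)-\Pi(p)=\pm2\big(N-(Mp)_i\big)-1 .$$

Each update in step 2 thus increases $\Pi$ by at least $1$, and there are at most $3nN^2$ of them.

When step 2 ends, $(Mp)_i>N-1$ for all $i$, so $\Pi(p)\le(N+1)e^\top p$. Also $p_i\le(Mp)_i<N+1$ whenever $p_i\geq1$, so step 3 is possible.

In step 4, the $N+1$ numbers $(M\chi_{S_u})_i$ sum to $(Mp)_i<N+1$, and the one with $u=t$ is at least $2$. The smallest is therefore less than $1-1/N$. In particular the chosen set does not contain $i$, and the move decreases $\sum_uc(S_u)$ by more than $1/N$. This sum lies between $0$ and $(N+1)n^2/2$, so there are $O(n^2N^2)$ moves.

At termination all sets are light, hence $s$-plexes by Lemma 2.6. The largest has size at least

$$\frac{e^\top p}{N+1}\ \ge\ \frac{N^2\nu-2nN}{(N+1)^2}\ \ge\ \nu-\frac{2\nu+2n}N\ \ge\ \nu-\varepsilon .\qquad∎$$

With $\varepsilon=\frac12$, the method turns any rational global maximizer, spurious or not, into a maximum $s$-plex.

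## 7. Conclusion

The exactness of the cubic MS formulation for the M$s$PP depends only on the star inequalities, and among monotone relaxations these are also necessary. The decomposition behind this result describes all global maximizers and leads to quadratic, spectral and weighted versions of the formulation. Odd cycles remain relevant to local maximizers over the fractional $b$-matching polytope, and Theorem 5.3 identifies the parameters that remove them.

Several questions remain open. We do not know whether the rounding can be done in polynomial time with $\varepsilon=0$. Theorem 5.2 does not cover local maximizers at the boundary value $\alpha=2-2/s$. In view of Remark 3.5, it would be useful to know which other clique relaxations stay exact under their weakest linear description. Finally, we have run no numerical experiments. Since the point $(e/n,y^\circ)$ already certifies Kogan's bound, it is a natural starting point for testing Frank–Wolfe methods over the star polytope.
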